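\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Cheb}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{The Price of a Decision Grid in Reinforcement Learning for\\
Continuous-Time Jump Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

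\begin{document}
\maketitle

\begin{abstract}
Continuous-time reinforcement learning aims at a continuous-time policy, but it usually collects data with actions held fixed between the points of a decision grid. We determine the statistical cost of this restriction in Continuous-Time Jump Markov Decision Processes (CTJMDPs). Let $H$ be the rate bound times the horizon, and let $K$ be the number of decisions per episode. For time-homogeneous rates, \emph{every} $n$-episode continuous-time learner can be simulated on one uniform grid. Up to factors polynomial in $H$ and $L$ and logarithmic in the size of the model class, the number of episodes is multiplied by the birthday factor $K^L/(K(K-1)\cdots(K-L+1))$, where $L$ is an upper quantile of $\mathrm{Poisson}(H)$ at a level of order $1/n$. This factor is unavoidable, even with adaptively chosen grids. Tabular problems of polynomial size are therefore polynomially learnable exactly when $K=\Omega(H^2/\log H)$. For fixed $H$, accuracy $\eps$ takes $K=\Theta(\log(1/\eps)/\log\log(1/\eps))$ decisions, whereas discretizing time first can take order $1/\eps$. For arbitrary time-dependent rates and policies with boundedly many switches between jumps, a fixed grid fails, and a random grid essentially squares the sample complexity, which is optimal. Finally, with time-homogeneous rates and no model class, policy evaluation takes $\eps^{-2}\exp\{\Theta(B+\sqrt{B\log(1/\eps)})\}$ episodes up to constants, where $B=H^2/K$ and $\log(1/\eps)\le H\ll K$. The estimator extrapolates over random Dirichlet grids.
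\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often applied to systems that evolve in continuous time, such as queues, markets and airline booking systems. One approach discretizes time and solves the resulting Markov decision process (MDP). Its target then depends on the grid. Continuous-time RL keeps the continuous-time optimum as its target \citep{jia2023}, and uses a grid only to generate data: an action is sampled at each grid point and held until the next one. The case for this approach is strongest if the grid can be much coarser than the desired accuracy.

\citet{meng2026} recently developed continuous-time $q$-learning for Continuous-Time Jump Markov Decision Processes (CTJMDPs). Their Theorem~2(ii) shows that one fixed grid, however coarse, identifies the optimal value function and $q$-function, provided that trajectories are available from every initial state. Their algorithm, however, starts all episodes from a single state, and their largest example has more than $10^{13}$ states. A learner in this position must reach the relevant states by itself, with an action that becomes stale at every jump. This raises two questions. How coarse can the grid be before the continuous-time optimum is out of reach? How many extra episodes does a coarse grid cost?

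\subsection{Contributions}

We answer both questions with matching upper and lower bounds. Let $\Lambda$ bound the jump rates, let $T$ be the horizon, put $H=\Lambda T$, and let $K$ be the number of decisions per episode.

\begin{itemize}
\item First, for time-homogeneous rates, we convert any continuous-time learner, for any task, into a learner on the uniform grid with nearly the same output distribution (Theorem~\ref{thm:hom}). Up to polynomial factors and the logarithm of the size of the model class, the price is the reciprocal of a birthday probability. No adaptive choice of grids avoids it. For tabular problems of polynomial size, the sample complexity is $\exp\{(\frac12+o(1))H^2/K\}$ up to polynomial factors. For fixed $H$, the number of decisions needed is sublogarithmic in the accuracy (Corollary~\ref{cor:tab}). This is an exponential separation from discretizing first.

\item Second, we allow arbitrary measurable dependence of the rates on time (Theorem~\ref{thm:inhom}). The uniform grid then fails even with unlimited data. A random grid simulates $n$ continuous-time episodes with $n^{2+o(1)}$ grid episodes, when the simulated policies switch boundedly often between jumps. The exponent $2$ is optimal.

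\item Third, we determine the price for model-free methods, whose guarantees may not depend on a model class or on the number of states (Theorem~\ref{thm:free}). For time-homogeneous rates and $\eps\ge e^{-H}$, the Monte Carlo rate $\eps^{-2}$ is attainable exactly when $K=\Omega(H^2\log(1/\eps))$. Our estimator needs no regularity of the policy and reads the state only at grid points.
\end{itemize}

\subsection{Related Work}

We discuss work on held actions, and then the sources of our techniques.

\paragraph{Held actions in continuous-time RL.}
The closest result is the identification theorem of \citet{meng2026} described above. For diffusions, \citet{jia2025} prove that executing a stochastic policy on a grid causes a first-order bias; see also \citet{bender2024}. For known finite-state jump models with a risk-sensitive criterion, \citet{zhong2026} find the exact first-order loss of the best policy with held actions. These results measure how well a grid policy performs. We measure how much its data reveal, and the answer is very different.

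For smooth diffusions, \citet{zhu2025} obtain approximations of any fixed order to the continuous-time optimum from held-action transition laws given at all states. \citet{yao2026} prove local finite-sample guarantees for a related method, with a discretization term. \citet{blanchet2026} bound regret uniformly in the step size, against the optimum of the discretized model. \citet{gao2022} and \citet{guo2026} study regret when decisions are made at jump times and at Poisson times, respectively. We are not aware of earlier matching bounds on the trade-off between decisions per episode and episodes for a continuous-time target, or of a reduction that applies to every learner.

\paragraph{Techniques.}
Our reduction uses uniformization, Hellinger processes \citep{jacod2003} and tempered posteriors \citep{zhang2006}. Collecting data with a policy computed in an online estimate of the model is an idea found in \citet{ross2012} and \citet{foster2021}. Two of our hard instances are variants of the combination lock \citep[see][]{kakade2003}.

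Extrapolation in the step size, with Chebyshev nodes, is known to give circuit depth polylogarithmic in the precision in quantum simulation \citep{watson2024,watsonwatkins2024}. Sampling overheads of the form $\exp(t^2/r)$, for time $t$ and $r$ steps, also occur there \citep{wan2022}. We borrow the extrapolation idea. The parameter in which we extrapolate, the reinforcement of a P\'olya urn, appears to be new for this purpose. The matching lower bound follows the Chebyshev method of mixtures \citep{polyanskiy2017,wu2019}.

\medskip
\textbf{Notations.}
We write $a\wedge b=\min\{a,b\}$, and $\Cheb_m$ is the Chebyshev polynomial of degree $m$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. For $R\sim\mathrm{Poisson}(H)$ and positive integers $K,L$, let
\[
p_L\triangleq\Prob(R\ge L),\qquad
\beta_K(L)\triangleq\frac{K(K-1)\cdots(K-L+1)}{K^L}.
\]
Thus $\beta_K(L)$ is the probability that $L$ independent uniform birthdays among $K$ days are distinct. It vanishes for $K<L$. For $K\ge L$, we have $\beta_K(L)\ge L!/L^L\ge e^{-L}$ and
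\begin{equation}\label{eq:beta}
\frac{L(L-1)}{2K}\le\log\frac1{\beta_K(L)}\le\frac{L^2}{2(K-L+1)}.
\end{equation}
We also use the standard fact that $p_{\lfloor H\rfloor}\ge1/2$.

\section{Finite-Horizon CTJMDPs}\label{sec:model}

Fix a horizon $T$, a countable state space $\calX$, an initial state $x_0$, and a Borel action space $\calA\subset\mathbb R^d$. A \emph{model} $M$ is a family of measurable rates $\lambda(y\mid t,x,a)\ge0$, $y\ne x$. It is \emph{time-homogeneous} if the rates do not depend on $t$. We write $\lambda(t,x,a)=\sum_{y\ne x}\lambda(y\mid t,x,a)$.

\begin{assumption}\label{asp}
Every model satisfies $\lambda(t,x,a)\le\Lambda$ for a known constant $\Lambda$, and $H\triangleq\Lambda T\ge1$.
\end{assumption}

A \emph{record} is a finite list $\omega=((\tau_i,a_i,y_i))_i$ of increasing jump times, the actions at those times, and the states entered. We write $\omega_{t-}$ for its part before time $t$, and $X_t$ for the state. A \emph{policy} is a stochastic kernel $\pi(\dd a\mid t,\omega)$, which may also depend on a random seed drawn before the episode. Under $M$ and $\pi$, the record is the marked point process with intensity
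\[
\pi(\dd a\mid t,\omega_{t-})\,\lambda(y\mid t,X_{t-},a),
\]
and $\E^\pi_M$ denotes its expectation. For a deterministic policy, $X$ is the classical controlled process. For a randomized Markov policy, it is the exploratory state process of \citet{meng2026}.

We use the equivalent construction by uniformization. Let $s_1<\dots<s_R$ be the points of a Poisson process of rate $\Lambda$ on $[0,T]$, which we call \emph{ticks}. At a tick $s$ in state $x$, an action $a$ is drawn from $\pi(\cdot\mid s,\omega_{s-})$. The state then moves to $y\ne x$ with probability $\lambda(y\mid s,x,a)/\Lambda$, and otherwise stays. Ticks without a jump are not observed.

The running reward $r$, jump reward $\rho$ and terminal reward $h$ are known bounded functions. The value of a policy is
\[
V(\pi)=\E^\pi_M\Big[\int_0^T\!\!\int_\calA r(t,X_{t-},a)\,\pi(\dd a\mid t,\omega_{t-})\,\dd t+\sum_i\rho(\tau_i,X_{\tau_i-},a_i,y_i)+h(X_T)\Big].
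\]
A policy is \emph{$\eps$-optimal} if its value is within $\eps$ of the supremum over all policies.

\section{Reinforcement Learning Formulation with a Decision Grid}\label{sec:rl}

A \emph{learner} runs a fixed number of episodes, all started at $x_0$. It chooses the policy of each episode from the earlier records and its own randomness, and finally returns an output. The output may be a policy, an estimate of the entropy-regularized pair $(J^*,q^*)$, or any other statistic. We call the learner \emph{continuous-time} when no restriction is placed on its policies.

\begin{definition}
A \emph{$K$-epoch policy} uses times $0=t_0\le t_1\le\dots\le t_K=T$. At the epoch $t_{k-1}$, based on its seed and all observations so far, it chooses $t_k$ and an action to be held on the cell $(t_{k-1},t_k]$. A \emph{$K$-epoch learner} uses only such policies. It works \emph{on the uniform grid} if always $t_k=kT/K$.
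\end{definition}

As in \citet{meng2026}, the learner sees all jumps and their exact times, and its output is unrestricted. The definition covers their algorithm, and also allows non-uniform, random and adaptive grids. It does not allow a decision to be triggered by a jump.

\begin{definition}
A learner \emph{simulates} a learner $\Alg$ within $\delta$ on a class $\calM$ of models if, under every $M\in\calM$, the laws of their outputs are within total variation distance $\delta$.
\end{definition}

Every guarantee on the output of $\Alg$ then transfers, with $\delta$ added to the failure probability.

\section{Sample Complexity Theory and Algorithms for CTJMDPs}\label{sec:main}

We state the three main theorems and then describe the algorithms that attain the upper bounds. All proofs are in Appendix~\ref{app}. Throughout, $\delta\in(0,1)$ and $|\calM|\ge2$.

\subsection{Time-Homogeneous Rates and the Birthday Factor}

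\begin{theorem}\label{thm:hom}
Let $n,K\ge1$ and $L\ge2$ be integers.
\begin{itemize}
\item[(i)] Suppose that $np_L\le\delta^2/28$ and $K\ge L$. Let $\calM$ be any finite class of time-homogeneous models, and let $\Alg$ be any continuous-time learner with $n$ episodes. Then Algorithm~\ref{alg:sim}, on the uniform grid, simulates $\Alg$ within $\delta$ on $\calM$ with
\[
N=\Big\lceil\frac{784\,L(1+H)^2\log|\calM|}{\delta^2}\cdot\frac{n}{\beta_K(L)}\Big\rceil
\]
episodes.
\item[(ii)] Suppose that $np_L\ge16$. There are two time-homogeneous models with $L+3$ states and two actions with the following properties. A continuous-time learner identifies the true one with probability at least $3/4$ in $n$ episodes. Every $K$-epoch learner that identifies it with probability at least $2/3$ needs
\[
N\ge\frac1{150\,L^{3/2}}\cdot\frac n{\beta_K(L)}
\]
episodes. If $K<L$, no such learner exists.
\end{itemize}
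\end{theorem}

In both parts the relevant $L$ satisfies $p_L\asymp1/n$. It is roughly the largest number of ticks that occurs in $n$ episodes. A grid learner can respond to each of $L$ ticks only if they fall in distinct cells, which has probability $\beta_K(L)$. The theorem shows that this is the only obstruction, up to the displayed factors.

An infinite class can be replaced by a finite cover, as in the proof of the next result. Consider all time-homogeneous models with $S$ states, $A\ge2$ actions, $r=\rho=0$ and $|h|\le1$. Let $N^*$ be the least number of episodes with which a $K$-epoch learner returns an $\eps$-optimal policy with probability at least $2/3$ in each of them.

\begin{corollary}\label{cor:tab}
\begin{itemize}
\item[(i)] Let $H\to\infty$ and $K/H\to\infty$. Suppose that $S\ge H+3$ and $\eps\le1/10$, and that $S$, $A$ and $1/\eps$ are bounded by a fixed power of $H$. Then
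\[
\log N^*=\Big(\frac12+o(1)\Big)\frac{H^2}K+O(\log H).
\]
In particular, $N^*$ is polynomial in $H$ if and only if $K=\Omega(H^2/\log H)$.
\item[(ii)] Fix $H$, let $\eps\to0$, and put $K_\eps=\log(1/\eps)/\log\log(1/\eps)$. Suppose that $S\ge\log(1/\eps)$, and that $S$ and $A$ are bounded by a fixed power of $1/\eps$. Then $N^*=\infty$ for $K\le K_\eps/2$. For a constant $C$ depending on that power, $N^*$ is polynomial in $1/\eps$ for $K\ge CK_\eps$.
\end{itemize}
Both upper bounds are attained on the uniform grid.
\end{corollary}

By contrast, a method that discretizes first returns a $K$-epoch policy. Such a policy can lose $c(1\wedge H^2/K)$ even when the model is known (Remark~\ref{rem:disc}), so that method needs $K=\Omega(H^2/\eps)$ in the worst case.

\subsection{Time-Dependent Rates}

Call a deterministic policy $u(t,\omega)$ \emph{$J$-regular} if each $u(\cdot,\omega)$ is a left-continuous step function and, along every trajectory, the action changes at most $J$ times other than at jumps. Policies that decide only at jump times are $0$-regular.

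\begin{theorem}\label{thm:inhom}
Allow arbitrary measurable dependence of the rates on time.
\begin{itemize}
\item[(i)] Let $\calM$ be a finite class, and let $\Alg$ be an $n$-episode learner that uses only $J$-regular policies, possibly chosen at random. Suppose that $nHp_L\le\delta^2/56$ and $K\ge4L+2J$, and put $b=4LH/K$. Then Algorithm~\ref{alg:sim}, with random $K$-epoch grids, simulates $\Alg$ within $\delta$ on $\calM$ with
\[
N\le\frac{CLH^2\log|\calM|}{\delta^4}\cdot n^2\exp\Big\{4b+2\sqrt{b\log(56nL/\delta^2)}\Big\}
\]
episodes.
\item[(ii)] For every $n\ge8$ there are two finite models with the following properties. A learner with $0$-regular policies identifies the true one with probability at least $3/4$ in $n$ episodes. Every $K$-epoch learner needs $N\ge n^2H^2/(96K)$ episodes to do so with probability at least $2/3$.
\item[(iii)] For every $K\ge H$ there are two finite models, with $r=\rho=0$ and $|h|\le1$, that are indistinguishable on the uniform grid. In one of them, the policy returned by any learner on that grid has expected loss at least $\frac12(1-e^{-H^2/(4K)})$, whatever the number of episodes.
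\end{itemize}
\end{theorem}

For fixed $H$, $\delta$ and $|\calM|$, and $4L+2J\le K\le n^{o(1)}$, parts (i) and (ii) give $N=n^{2+o(1)}$. Part (iii), like the case $K<L$ of Theorem~\ref{thm:hom}(ii), shows that identification from one fixed grid can fail when all episodes share an initial state.

\subsection{Model-Free Learning}

Model-free algorithms use their episodes to estimate expectations $\E^\pi f(\omega)$, such as values and mean parameter updates. The next theorem determines the cost of doing so with no model class. In it, $\pi$ is a kernel without a seed; a seed can be handled by conditioning on it.

\begin{theorem}\label{thm:free}
Let $0<\eps\le1/100$, $\ell=\log(1/\eps)$ and $B=(H+\ell)^2/K$.
\begin{itemize}
\item[(i)] Suppose that $K\ge C(H+\ell)$. Given a policy $\pi$, Algorithm~\ref{alg:free} runs one $K$-epoch episode and returns a record $\omega$ and a weight $w\in\{-W,W\}$, where
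\[
W\le\cosh\big\{C(B+\sqrt{B\ell})\big\}.
\]
For every time-homogeneous model $M$ and every measurable $f$ with $|f|\le1$,
\[
\big|\E_M[wf(\omega)]-\E^\pi_M[f]\big|\le\eps/2.
\]
Hence an average over $\lceil8W^2\eps^{-2}\log(2/\delta)\rceil$ episodes estimates $\E^\pi_M[f]$ within $\eps$ with probability at least $1-\delta$.
\item[(ii)] Suppose that $\ell\le H\le K$. Consider finite state spaces, two actions, $r=\rho=0$, $|h|\le1$ and stationary deterministic policies $\pi$. Suppose that for every such choice some $K$-epoch learner with $N$ episodes estimates $V(\pi)$ within $\eps$, with probability at least $2/3$, in every time-homogeneous model. Then
\[
N\ge c\,\eps^{-2}\exp\big\{c(B+\sqrt{B\ell})\big\}.
\]
\end{itemize}
\end{theorem}

Thus, for $\ell\le H$, the grid costs only a constant factor exactly when $K=\Omega(H^2\ell)$. Moreover, $W\to1$ as $B\ell\to0$. The term $\sqrt{B\ell}$ has no counterpart in Theorem~\ref{thm:hom}. For $K\asymp H^2$, $\ell=H$ and $n\asymp\eps^{-2}$, the birthday factor is bounded, while the model-free price is $e^{\Theta(\sqrt H)}$. Some dependence on $|\calM|$ in Theorem~\ref{thm:hom}(i) is therefore necessary.

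\subsection{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:sim} runs $\Alg$ only in an estimated model $\bar M$. It spends its real episodes checking $\bar M$ where $\Alg$ would go. For this it needs a $K$-epoch \emph{probing policy} $G(\pi,\bar M)$ that visits what $\pi$ visits under $\bar M$. The likelihood of a $K$-epoch episode under a model $M'$ is
\[
\mathrm{Lik}(M')=\prod_i\lambda'(y_i\mid\tau_i,X_{\tau_i-},a_i)\,\exp\Big\{-\int_0^T\lambda'(t,X_{t-},a_t)\,\dd t\Big\},
\]
where $a_t$ is the held action.

\begin{algorithm}[ht]
\caption{Simulating a Continuous-Time Learner on a Grid}\label{alg:sim}
\begin{algorithmic}[1]
\Require Class $\calM$, learner $\Alg$ with $n$ episodes, probing policy $G$, number of episodes $N$
\For{$j=1,\dots,N$}
\State Form probability weights $w_j(M')\propto\prod_{i<j}\mathrm{Lik}_i(M')^{1/2}$ on $\calM$
\State Let $\bar M_j$ be the model with rates $\sum_{M'}w_j(M')\lambda'$
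\State Draw $e$ uniformly from $\{1,\dots,n\}$, and run $\Alg$ for $e-1$ simulated episodes of $\bar M_j$
\State Let $\pi$ be its next policy, run $G(\pi,\bar M_j)$ on the real system, and record $\mathrm{Lik}_j$
\EndFor
\State Draw $j$ uniformly from $\{1,\dots,N\}$, run $\Alg$ on a simulation of $\bar M_j$, and return its output
\end{algorithmic}
\end{algorithm}

\paragraph{Probing with time-homogeneous rates.}
We show $\pi$ a virtual clock that is unrelated to real time. Draw $m$ uniformly from $\{1,\dots,L\}$, and let $v_1<\dots<v_m$ be sorted independent uniform points of $[0,T]$. During the episode, generate private alarms at rate $\Lambda-\bar\lambda(X_{t-},a_t)$, where $\bar\lambda$ is the total rate of $\bar M$. Call jumps and alarms \emph{events}. Start with an empty virtual record $\omega$, the counter $i=1$, and an action $a_1\sim\pi(\cdot\mid v_1,\omega)$. At the end of each cell of the uniform grid, proceed as follows.
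\begin{itemize}
\item If the cell had no event, keep the action.
\item If it had exactly one event, append $(v_i,a_i,\text{new state})$ to $\omega$ in case that event was a jump. Then increase $i$ by one and, if $i\le m$, switch to $a_i\sim\pi(\cdot\mid v_i,\omega)$.
\item If it had several events, or if $i>m$, keep the action until $T$.
\end{itemize}

\paragraph{Probing with time-dependent rates.}
Let $u$ be $J$-regular. Draw in advance a Poisson process of \emph{inspections} with rate $\nu=K/(4T)$. At an epoch $t$ with current record $\omega$, take the action $u(t+,\omega)$. Schedule the next epoch at the earliest of the next inspection, the next discontinuity of $u(\cdot,\omega)$, and $T$. The $K$th decision, if it is reached, is held until $T$.

\paragraph{Model-free estimation.}
For $\theta>0$, let the cell lengths be $T$ times a $\mathrm{Dirichlet}(1/\theta,\dots,1/\theta)$ vector with $K$ coordinates. For $\theta=0$, use the uniform grid. The ticks then fall into cells as in a P\'olya urn: each tick adds $\theta$ to the weight of its cell, starting from weight one. At $\theta=-1$ this urn samples without replacement, so no two ticks share a cell and no action is stale at a tick. No grid has $\theta=-1$, but we can extrapolate to it. Set
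\begin{equation}\label{eq:par}
\begin{gathered}
L=\lceil4(H+\ell)\rceil,\qquad b=\frac{L^2}K,\qquad m=\lceil\max\{\ell,512b\}\rceil,\qquad\Theta=\frac m{32b},\\
\theta_i=\Theta\sin^2\frac{\pi i}{2m},\qquad c_i=\prod_{k\ne i}\frac{-1-\theta_k}{\theta_i-\theta_k}\quad(0\le i\le m),\qquad W=\sum_{i=0}^m|c_i|.
\end{gathered}
\end{equation}
We have not optimized the constants.

\begin{algorithm}[ht]
\caption{Dirichlet-Grid Extrapolation (One Episode)}\label{alg:free}
\begin{algorithmic}[1]
\Require Policy $\pi$ and the parameters in \eqref{eq:par}
\State Draw $i$ with probability $|c_i|/W$, and draw a grid $t_0,\dots,t_K$ with parameter $\theta_i$
\State Independently draw sorted uniform points $v_1<\dots<v_K$ of $[0,T]$, and set $\omega\gets\varnothing$
\For{$k=1,\dots,K$}
\State Hold an action $a_k\sim\pi(\cdot\mid v_k,\omega)$ on $(t_{k-1},t_k]$
\State If $X_{t_k}\ne X_{t_{k-1}}$, append $(v_k,a_k,X_{t_k})$ to $\omega$
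\EndFor
\State Return $\omega$ and $w=W\operatorname{sign}(c_i)$
\end{algorithmic}
\end{algorithm}

\section{Case Study: Network Dynamic Pricing}

In the model of \citet{gallego1997}, the state is the vector of remaining leg capacities, the action is a price vector, and each sale is a jump. Suppose that prices are at most $\bar p$, the total initial capacity is $\bar c$, and the total demand rate is at most $\Lambda$. Demand may depend on prices and inventories in an arbitrary unknown way, but not on time. The revenue of a season is a function of the record with values in $[0,\bar p\bar c]$, where an entry that is not a single sale is given revenue zero.

By Theorem~\ref{thm:free}(i), the expected revenue of any real-time pricing policy can be estimated within $\eps\bar p\bar c$ from $O(\eps^{-2}\log(2/\delta))$ seasons, each with $O((H+\ell)^2\ell)$ prescheduled price changes. Inventories need to be read only at those times and at the end of the season. Neither bound involves the number of states or the dimension of the price vector. The same weighted episodes also estimate the mean $q$-learning update under the exploratory process, which cannot be observed directly. Indeed, that update is a function of the record, and it is bounded when the approximators and their derivatives are.

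Our lower bounds are worst-case statements over CTJMDPs. We do not claim them for the classical pricing model, in which the same demand function governs all states.

\section{Conclusion and Future Work}

We have determined the statistical price of a decision grid in CTJMDPs. It is a birthday factor for time-homogeneous model classes, and a squaring of the sample complexity for time-dependent ones. For model-free evaluation it is $\exp\{\Theta(B+\sqrt{B\ell})\}$. All three lower bounds come from the stale action after a jump, and their constructions do not apply to a learner that can decide at jump times. This supports resampling the action at jumps whenever the application allows it.

Several questions remain open. Algorithm~\ref{alg:sim} enumerates the model class, so it is not computationally efficient in general. Theorem~\ref{thm:free} uses random grids, and leaves open both the constant in the exponent and the model-free price of a single fixed grid. Finally, our results do not establish convergence of the stochastic approximation scheme of \citet{meng2026}.

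\appendix

\section{Proofs of Statements}\label{app}

We begin with two lemmas that reduce simulation to a coverage property of the probing policy. We then prove Theorem~\ref{thm:hom}, Corollary~\ref{cor:tab}, Theorem~\ref{thm:inhom} and Theorem~\ref{thm:free}.

For two models $M,M'$, define
\[
g(t,x,a)=\frac12\sum_{y\ne x}\Big(\sqrt{\lambda(y\mid t,x,a)}-\sqrt{\lambda'(y\mid t,x,a)}\Big)^2\in[0,\Lambda].
\]
For one episode under a policy $\pi$, let $a_{s_i}$ be the action at tick $s_i$, and put
\[
\Gamma=\Gamma_{M,M'}=\int_0^T\!\!\int_\calA g(t,X_{t-},a)\,\pi(\dd a\mid t,\omega_{t-})\,\dd t,\qquad
\widehat\Gamma=\frac1\Lambda\sum_{i=1}^Rg(s_i,X_{s_i-},a_{s_i}).
\]
Then $\Gamma\le H$ and $\widehat\Gamma\le R$. Given the ticks, the mean of the $i$th term depends only on $s_i$ and the earlier ticks. Removing $s_i$ leaves $R-1$ ticks. Hence the Mecke formula for the Poisson process gives, under any model,
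\begin{equation}\label{eq:mecke}
\E[\widehat\Gamma;R\le L]=\E[\Gamma;R<L],\qquad\E\widehat\Gamma=\E\Gamma.
\end{equation}

The first lemma is a form of the classical estimates for Hellinger processes \citep{jacod2003}. We include a proof with explicit constants.

\begin{lemma}\label{lem:hell}
Fix a learner. Let $P$ and $Q$ be the joint laws of its randomness and its records under $M$ and $M'$. Put $D=1-\int\sqrt{\dd P\,\dd Q}$, and let $\Gamma$ be summed over its episodes. Then
\begin{itemize}
\item[(a)] if $\Gamma\le b$ always, then $\E_P\Gamma+\E_Q\Gamma\le2(1+b)D$;
\item[(b)] $D\le7\,\E_P[\Gamma\wedge1]$, and likewise with $Q$ in place of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Place the episodes on one time axis, put the learner's randomness in the initial $\sigma$-field, and let $\Gamma_t$ be the integral up to time $t$. Let $P^0$ and $P^\circ$ be the laws under the rates $\lambda^0=(\lambda+\lambda')/2$ and $\sqrt{\lambda\lambda'}$. Let $p_t,q_t,p^\circ_t$ be the density processes of $P,Q,P^\circ$ with respect to $P^0$.

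For bounded rates, each density is the product over jumps of the ratio of its rate to $\lambda^0$, times the exponential of minus the integrated difference of total intensities \citep[Chapter VIII]{bremaud1981}. Since $g=\sum_{y\neq x}(\lambda^0-\sqrt{\lambda\lambda'})$, we get $\sqrt{p_tq_t}=e^{-\Gamma_t}p^\circ_t$. So for every stopping time $\tau$,
\[
D_\tau\triangleq1-\E^0\sqrt{p_\tau q_\tau}=\E^\circ[1-e^{-\Gamma_\tau}]\ge\E^\circ[\Gamma_\tau e^{-\Gamma_\tau}]=\E^0[\sqrt{p_\tau q_\tau}\,\Gamma_\tau].
\]
Now use $p+q=2\sqrt{pq}+(\sqrt p-\sqrt q)^2$ and $\E^0(\sqrt{p_\tau}-\sqrt{q_\tau})^2=2D_\tau$. If $\Gamma_\tau\le b$, then
\begin{equation}\label{eq:stop}
\E_P\Gamma_\tau+\E_Q\Gamma_\tau\le2(1+b)D_\tau.
\end{equation}
Taking $\tau$ to be the terminal time proves (a).

For (b), stop when $\Gamma_t$ reaches $1$, so that $\Gamma_\tau=\Gamma\wedge1$. By the Cauchy--Schwarz inequality and \eqref{eq:stop},
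\[
D_\tau=\E^\circ\!\int_0^\tau e^{-\Gamma_t}\dd\Gamma_t=\E^0\!\int_0^\tau\sqrt{p_tq_t}\,\dd\Gamma_t\le\sqrt{\E_P\Gamma_\tau\,\E_Q\Gamma_\tau}\le\sqrt{4D_\tau\E_P\Gamma_\tau}.
\]
Thus $D_\tau\le4\E_P[\Gamma\wedge1]$. Finally, $1-e^{-\Gamma}\le(1-e^{-(\Gamma\wedge1)})/(1-e^{-1})$, so $D\le D_\tau/(1-e^{-1})\le7\E_P[\Gamma\wedge1]$.
\end{proof}

\begin{lemma}\label{lem:sim}
Suppose that, for every $M\in\calM$, every convex combination $\bar M$ of the rates in $\calM$, and every policy $\pi$ that $\Alg$ may use,
\begin{equation}\label{eq:cover}
\E^\pi_{\bar M}[\Gamma_{M,\bar M}\wedge1]\le\eta+\kappa\,\E^{G(\pi,\bar M)}_{\bar M}[\Gamma_{M,\bar M}].
\end{equation}
If $n\eta\le\delta^2/28$ and $N\ge784\,n\kappa(1+H)^2\delta^{-2}\log|\calM|$, then Algorithm~\ref{alg:sim} simulates $\Alg$ within $\delta$ on $\calM$.
\end{lemma}

\begin{proof}
Let $M$ be the true model. Given the earlier rounds, let $G_j$ be the policy of round $j$, with the draws of $e$ and $\pi$ included in its seed. Let $D_j(M,M')$ be the quantity $D$ for one episode of $G_j$, and put $d_j=\sum_{M'}w_j(M')D_j(M,M')$.

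\emph{Step 1: estimation.} Define
\[
Z_j=\frac1{|\calM|}\sum_{M'\in\calM}\prod_{i\le j}\Big(\frac{\mathrm{Lik}_i(M')}{\mathrm{Lik}_i(M)}\Big)^{1/2}.
\]
Then $Z_0=1$ and $Z_N\ge1/|\calM|$. Given the earlier rounds, $Z_j/Z_{j-1}$ has mean $1-d_j$. By Jensen's inequality, $\E\log(Z_j/Z_{j-1})\le-\E d_j$. Summing gives $\sum_j\E d_j\le\log|\calM|$.

\emph{Step 2: passing to the estimated model.} Write $\bar M=\bar M_j$. The function $g$ is convex in $\lambda'$. Hence Lemma~\ref{lem:hell}(a) gives
\[
\E^{G_j}_M\Gamma_{M,\bar M}\le\sum_{M'}w_j(M')\,\E^{G_j}_M\Gamma_{M,M'}\le2(1+H)d_j.
\]
By (b), $D_j(M,\bar M)\le14(1+H)d_j$. By (a) again, $\E^{G_j}_{\bar M}\Gamma_{M,\bar M}\le28(1+H)^2d_j$.

\emph{Step 3: simulation.} Let $D^{\Alg}_j$ be the quantity $D$ for a full run of $\Alg$ under $M$ and under $\bar M_j$. Apply (b) under $\bar M_j$, and bound the truncated sum over episodes by the sum of the truncated terms. The policy $\pi$ in round $j$ is the policy of a uniformly chosen episode of such a run. So \eqref{eq:cover} and Step 2 give
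\[
D^{\Alg}_j\le7n\big(\eta+28\kappa(1+H)^2d_j\big).
\]
Total variation distance is at most $\sqrt{2D}$, and it is convex under mixtures. Averaging over $j$ and the data, the squared total variation distance between the two outputs is at most
\[
14n\eta+392\,n\kappa(1+H)^2\log|\calM|/N\le\delta^2.\qedhere
\]
\end{proof}

The lower bounds use two standard facts. A test that is correct with probability at least $2/3$ under each of two laws forces their total variation distance to be at least $1/3$. By Pinsker's inequality, their Kullback--Leibler (KL) divergence is then at least $2/9$. Also, two $\pm1$ variables with means $y$ and $-y$, where $|y|\le1/2$, have KL divergence $y\log\frac{1+y}{1-y}\le3y^2$.

\subsection{Proof of Theorem~\ref{thm:hom}}

\emph{(i)} We verify \eqref{eq:cover} with $\eta=p_L$ and $\kappa=L/\beta_K(L)$. All expectations are under $\bar M$. Since $M$ and $\bar M$ are time-homogeneous, $g$ does not depend on $t$.

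Under the probing policy $G$, events occur at total rate $\Lambda$. An event in state $x$ under action $a$ is a jump to $y$ with probability $\bar\lambda(y\mid x,a)/\Lambda$. We may therefore construct the episode by uniformization, with the events as ticks, and with the tick times independent of all other random draws.

Given $m$, the probability that there are exactly $m$ events, all in distinct cells, is $\Prob(R=m)\beta_K(m)$. Condition on any such configuration of event times. The $i$th event then occurs under the action $a_i\sim\pi(\cdot\mid v_i,\omega)$, and its transition law does not depend on real time. The points $v_1,\dots,v_m$ have the law of the ticks given $R=m$. So the sequence of state--action pairs at the events has the same law as that at the ticks under $\pi$ given $R=m$. Since $\beta_K(m)\ge\beta_K(L)$, \eqref{eq:mecke} gives
\[
\E^G\Gamma=\E^G\widehat\Gamma\ge\frac1L\sum_{m=1}^L\Prob(R=m)\,\beta_K(m)\,\E^\pi[\widehat\Gamma\mid R=m]\ge\frac{\beta_K(L)}L\,\E^\pi[\Gamma;R<L].
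\]
As $\E^\pi[\Gamma\wedge1]\le p_L+\E^\pi[\Gamma;R<L]$, condition \eqref{eq:cover} holds. Lemma~\ref{lem:sim} completes the proof.

\medskip
\emph{(ii)} Rescale time so that $\Lambda=1$ and $T=H$. The states are the levels $0,\dots,L-1$, with $x_0=0$, and three absorbing states $+$, $-$ and $\dagger$. The actions are $0$ and $1$. At level $i$, the action $i\bmod2$ is \emph{right} and advances at rate one. The other action is \emph{wrong} and leads to $\dagger$ at rate one. The advance from level $L-1$ is called \emph{finishing}. In model $M_\pm$ it leads to $+$ with probability $(1\pm\sigma)/2$, and otherwise to $-$. Here $0<\sigma\le1/2$. Put $h(\pm)=\pm1$ and $h=0$ elsewhere.

We claim that every $K$-epoch policy satisfies
\begin{equation}\label{eq:finish}
\Prob(\text{finish})\le eL^{3/2}\beta_K(L)\,p_L.
\end{equation}
After an advance to a new level, the held action is wrong. So a cell contains at most one advance, which proves \eqref{eq:finish} for $K<L$.

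Let $K\ge L$ and $j=L-1$. Fix $t\in(0,H]$ and $z>0$. Truncate the cells at time $t$, and call their lengths $\Delta_1,\dots,\Delta_K$. Each length is known at the start of its cell, and they sum to $t$. Let $Y_k=z^i$ if the state at the end of the $k$th truncated cell is level $i$, and let $Y_k=0$ if that state is absorbing.

In a cell of length $\Delta$, the level is unchanged with probability $e^{-\Delta}$. The cell ends exactly one level higher with probability at most $\Delta e^{-\Delta}$. Hence $Y_k/\prod_{i\le k}e^{-\Delta_i}(1+z\Delta_i)$ is a supermartingale starting at one. By the inequality of arithmetic and geometric means, the full product is at most $e^{-t}(1+zt/K)^K$. Therefore
\[
\Prob(X_t=j)\le z^{-j}e^{-t}(1+zt/K)^K.
\]
Choose $z$ with $zt/K=j/(K-j)$. The right side becomes $e^{-t}(t/j)^j(K/(K-j))^{K-j}$. The sequence $k!\,e^k/k^k$ is increasing, so $(K/(K-j))^{K-j}\le e^j\beta_K(j)$. Together with $j!\le e\sqrt j\,(j/e)^j$, this gives
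\[
\Prob(X_t=j)\le e\sqrt j\,\beta_K(j)\,\frac{e^{-t}t^j}{j!}.
\]
Now $\Prob(\text{finish})\le\int_0^H\Prob(X_t=j)\,\dd t$ and $\int_0^He^{-t}t^j/j!\,\dd t=p_L$. Also $\beta_K(j)=\beta_K(L)K/(K-L+1)\le L\beta_K(L)$. This proves \eqref{eq:finish}.

The two models differ only in the destination of the finishing jump. By the chain rule for KL divergence, a $K$-epoch learner that identifies the model with probability at least $2/3$ must have
\begin{equation}\label{eq:kl}
3\sigma^2N\,eL^{3/2}\beta_K(L)\,p_L\ge2/9.
\end{equation}
Take $\sigma^2=4/(np_L)\le1/4$. Then \eqref{eq:kl} gives the stated bound, because $54e<150$.

A continuous-time learner can always play the right action. Then $h(X_T)$ has mean $\pm\sigma p_L$ and variance at most $p_L$. By Chebyshev's inequality, the sign of its average over $n$ episodes is wrong with probability at most $1/(n\sigma^2p_L)=1/4$. \qed

\subsection{Proof of Corollary~\ref{cor:tab}}

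\emph{Upper bounds.} We first construct a continuous-time learner. Consider a uniform grid with $K'=\lceil2H^2/\eps\rceil$ cells. Given any policy $\pi$, run lines 3--6 of Algorithm~\ref{alg:free} on this grid, but with each $v_k$ uniform in cell $k$. Conditional on no cell having two ticks, the resulting record has the same law as the record of $\pi$ under the same conditioning. The complementary event has probability at most $H^2/(2K')$. So the optimal value of the $K'$-step MDP is within $H^2/K'\le\eps/2$ of the continuous-time optimum.

In a finite MDP with horizon $K'$ and bounded rewards, an $\eps/2$-optimal policy can be learned with probability $9/10$ from a number of episodes polynomial in $S$, $A$, $K'$ and $1/\eps$ \citep[e.g.,][]{azar2017}. This gives a learner $\Alg$ with $n=\mathrm{poly}(S,A,H,1/\eps)$.

Put $\delta=1/10$, let $L$ be minimal with $np_L\le\delta^2/28$, and suppose that $K\ge L$. Let $\calM$ consist of the models whose rates are multiples of $\Lambda\xi/S$, so that $\log|\calM|\le S^2A\log(1+S/\xi)$. Rounding the true rates down gives a member of $\calM$. It changes the transition law at each tick by at most $\xi$ in total variation, and hence the law of any $k$-episode run by at most $kH\xi$.

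Let $N$ be as in Theorem~\ref{thm:hom}(i). Since $\beta_K(L)\ge e^{-L}$, we can ensure $(N+n)H\xi\le1/20$ with $\log(1/\xi)=O(L+\log(nSA))$. The simulating learner then succeeds with probability at least $3/4$. Consequently,
\[
N^*\le\mathrm{poly}(S,A,H,1/\eps)/\beta_K(L).
\]
Poisson tail bounds give $L=H+O(\sqrt{H\log H})$ in case (i), and $L=O(K_\eps)$ in case (ii). The upper bounds follow from \eqref{eq:beta} and from $\beta_K(L)\ge e^{-L}$, respectively.

\emph{Lower bounds.} Use the models $M_\pm$ with $\sigma=1/2$, adding unreachable states and duplicate actions as needed. Every policy has opposite values in the two models. The optimal values are at least $p_L/2$ and $0$. If $p_L>4\eps$, no policy is $\eps$-optimal in both, so a successful learner identifies the model and \eqref{eq:kl} applies.

In case (i), take $L=\lfloor H\rfloor$ and use \eqref{eq:beta}. In case (ii), take $L=K+1$. For small $\eps$ we have $L+3\le S$ and $p_L\ge e^{-H}L^{-L}\ge\eps^{1/2+o(1)}>4\eps$, while $\beta_K(L)=0$. \qed

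\subsection{Proof of Theorem~\ref{thm:inhom}}

\emph{(i)} Under $\bar M$, couple the policy $u$ and its probing policy $G$ by using the same ticks and the same transition randomness. Call the ticks \emph{separated} if every gap between consecutive ticks contains an inspection. Given the ticks, this has probability
\[
\Phi=\prod_{i=1}^{R-1}\big(1-e^{-\nu(s_{i+1}-s_i)}\big).
\]
Ignore the limit of $K$ decisions for the moment. Between an epoch and the next tick, the record does not change and $G$ follows all switches of $u$. By induction, if the ticks are separated, then $G$ and $u$ take the same action at every tick and have the same record.

We next count decisions on this event, assuming $1\le R\le L$. Let $I$ be the number of inspections. A decision that is neither at time $0$ nor at an inspection is a scheduled switch. If no jump has occurred since the previous epoch, it is one of the at most $J$ switches of $u$. At most $R$ scheduled switches remain. So there are at most $1+I+J+R$ decisions.

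A Poisson variable of mean $\mu$, conditioned to be positive, has mean at most $1+\mu$. Given the ticks and separation, the nonnegative variable $I-(R-1)$ therefore has mean at most $\nu T=K/4$. With probability at least $1/2$ it is at most $K/2$. In that case there are at most $2L+J+K/2\le K$ decisions. Hence
\begin{equation}\label{eq:sep}
\E^G\Gamma=\E^G\widehat\Gamma\ge\tfrac12\E^u[\Phi\widehat\Gamma;R\le L].
\end{equation}

It remains to bound the lower tail of $\Phi$. If $E$ is exponential with rate $\Lambda$ and $0<s<1$, then
\[
\E\big[(1-e^{-\nu E})^{-s}\big]\le1+\frac\Lambda\nu\int_0^1\frac{y^{-s}-1}{1-y}\,\dd y\le1+\frac{\Lambda}{\nu(1-s)}.
\]
Extend the tick process beyond $T$. On $\{R\le L\}$, the variable $\Phi$ is at least a product of $L$ independent factors $1-e^{-\nu E}$. Since $b=L\Lambda/\nu$, Markov's inequality gives
\[
\Prob(\Phi<1/z,\ R\le L)\le z^{-s}e^{b/(1-s)}.
\]
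Put $\alpha=\log(56nL/\delta^2)$, and choose
\[
s=\frac{\sqrt{\alpha+b}}{\sqrt{\alpha+b}+\sqrt b},\qquad
\log z=\big(\sqrt{\alpha+b}+\sqrt b\big)^2\le\alpha+4b+2\sqrt{b\alpha}.
\]
The probability bound then equals $e^{-\alpha}$. Using $\widehat\Gamma\le R$, the identity $\E[R;R>L]=Hp_L$, and \eqref{eq:sep}, we obtain
\[
\E^u\Gamma=\E^u\widehat\Gamma\le Hp_L+Le^{-\alpha}+2z\,\E^G\Gamma\le\frac{\delta^2}{28n}+2z\,\E^G\Gamma.
\]
Lemma~\ref{lem:sim} with $\kappa=2z$ proves (i).

\medskip
\emph{(ii)} Divide $(0,T]$ into $Q\ge H$ equal slots, open on the left, and put $\mu=H/Q\le1$. The actions are $0$ and $1$. The states are $x_0$, the pairs $(k,a)\in\{1,\dots,Q\}\times\{0,1\}$, and two absorbing states $\pm$. During slot $k$, the rates of $M_\pm$ are as follows.
\begin{itemize}
\item From $x_0$, or from $(k',a')$ with $k'\ne k$, action $a$ leads to $(k,a)$ at rate $\Lambda$.
\item From $(k,a)$, action $1-a$ leads to $\pm$ at rate $\Lambda$, and action $a$ causes no jump.
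\end{itemize}
The two models generate the same data until absorption, which reveals the model.

The $0$-regular policy that flips its action at every jump is absorbed exactly when some slot has at least two ticks. In $n$ episodes, the probability of no absorption is
\begin{equation}\label{eq:coll}
\big(e^{-\mu}(1+\mu)\big)^{Qn}\le e^{-Qn\mu^2/4}=e^{-nH^2/(4Q)}.
\end{equation}
Take $Q=\lfloor nH^2/4\rfloor$, which is at least $\max\{H,nH^2/8\}$ for $n\ge8$. A learner that guesses at random when there is no absorption errs with probability at most $1/(2e)<1/4$.

A $K$-epoch policy can be absorbed only in a slot that has at least two ticks and an epoch in its interior. The first epoch after the start of a slot is scheduled no later than that start. So whether a slot has an interior epoch is known when the slot begins. At most $K$ slots have one, and each slot has two or more ticks with conditional probability at most $\mu^2/2$. The probability of absorption in one episode is thus at most $K\mu^2/2\le32K/(n^2H^2)$. Identification requires $32KN/(n^2H^2)\ge1/3$, which proves (ii).

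\medskip
\emph{(iii)} Take $Q=K$, with $h(\pm)=\pm1$ and $h=0$ elsewhere. On the uniform grid no slot has an interior epoch, so the data have the same law in both models. Every policy has opposite values in the two models. By \eqref{eq:coll} with $n=1$, the optimal value in $M_+$ is at least $1-e^{-H^2/(4K)}$. In $M_-$ it is zero. The two expected losses therefore sum to at least $1-e^{-H^2/(4K)}$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

\emph{(i)} Use the parameters \eqref{eq:par}, and choose $C$ so that $K\ge4096L$. Then $512b\le L/8$, and consequently $2H+2m\le L$. Also $\Theta\ge16$. Let $\E_\theta$ denote expectation when lines 2--6 of Algorithm~\ref{alg:free} are run on a grid with parameter $\theta\ge0$.

\emph{Step 1: the urn.} Let $\mathbf n=(n_1,\dots,n_K)$ be the numbers of ticks in the cells. Given $R=j$, this vector has the Dirichlet-multinomial law
\[
P_\theta(\mathbf n)=\frac{j!}{\prod_kn_k!}\cdot\frac{\prod_{k=1}^K\prod_{i=0}^{n_k-1}(1+i\theta)}{\prod_{i=0}^{j-1}(K+i\theta)},\qquad|\mathbf n|\triangleq\sum_kn_k=j.
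\]
Given $\mathbf n$, cell $k$ applies the uniformized transition kernel of $a_k$ exactly $n_k$ times. By time homogeneity, and because $\pi$ sees only the virtual times, $\varphi(\mathbf n)\triangleq\E_\theta[f(\omega)\mid\mathbf n]\in[-1,1]$ does not depend on $\theta$. Define the rational function
\[
F(\theta)=\sum_{j=0}^L\Prob(R=j)\sum_{|\mathbf n|=j}P_\theta(\mathbf n)\varphi(\mathbf n).
\]
For $\theta\ge0$, we have $|F(\theta)-\E_\theta f|\le\Prob(R>L)$.

At $\theta=-1$ and $j\le L\le K$, the weight $P_{-1}(\mathbf n)$ vanishes if some $n_k\ge2$, and otherwise equals $1/\binom Kj$. So $P_{-1}$ puts one tick in each cell of a uniformly random set of $j$ cells. The virtual times of these cells are a uniformly random $j$-subset of $K$ independent uniform points. They therefore have the law of the ticks given $R=j$. By uniformization,
\[
\sum_{|\mathbf n|=j}P_{-1}(\mathbf n)\varphi(\mathbf n)=\E^\pi_M[f\mid R=j].
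\]
Thus $|F(-1)-\E^\pi_Mf|\le\Prob(R>L)$. Moreover, $\Prob(R>L)\le e^{(e-1)H-L}\le e^{-2m}$.

\emph{Step 2: analyticity.} Let $\theta$ be complex with $|\theta|\le16\Theta=m/(2b)\le K/(2L)$. The numerators of the weights $P_\theta(\mathbf n)$ have nonnegative coefficients, and they sum to the common denominator. Since $(1+x)/(1-x)\le e^{3x}$ on $[0,1/2]$, the function $F$ is analytic on this disc and
\[
|F(\theta)|\le\prod_{i=0}^{L-1}\frac{K+i|\theta|}{K-i|\theta|}\le e^{3b|\theta|/2}\le e^{3m/4}.
\]
By Cauchy's estimates, its Taylor polynomial of degree $m$ at zero differs from $F$ on $|\theta|\le\Theta$ by at most $e^{3m/4}16^{-m}/15\le e^{-2m}$.

\emph{Step 3: extrapolation.} The $c_i$ are Lagrange weights, so $\sum_ic_ip(\theta_i)=p(-1)$ for every polynomial $p$ of degree at most $m$. Their signs are $(-1)^i$, and $\Cheb_m(1-2\theta_i/\Theta)=(-1)^i$. Using $1+2/\Theta\le\cosh(2/\sqrt\Theta)$, we obtain
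\[
W=\Cheb_m(1+2/\Theta)\le\cosh(2m/\sqrt\Theta)=\cosh\sqrt{128mb}.
\]
Since $b\le25B$ and $m\le2\ell+512b$, this gives the stated bound on $W$. Since $\Theta\ge16$, it also gives $W\le e^{m/2}$. Applying the weights to the Taylor polynomial and using Steps 1 and 2,
\[
\big|\E_M[wf(\omega)]-\E^\pi_Mf\big|=\Big|\sum_ic_i\E_{\theta_i}f-\E^\pi_Mf\Big|\le2(1+W)e^{-2m}\le4\eps^{3/2}\le\eps/2.
\]
The last assertion of (i) follows from Hoeffding's inequality.

\medskip
\emph{(ii)} Rescale time so that $\Lambda=1$ and $T=H$. In this part we do not use \eqref{eq:par}. Put
\[
j=\lfloor H\rfloor-1,\qquad t_*=\frac{j^2}{16eK},\qquad m=\Big\lfloor\log_3\frac1{16\eps}\Big\rfloor.
\]
Since $\log100\le\ell\le H\le K$, we have $m\ge1$ and
\begin{equation}\label{eq:sizes}
j\ge H/2\ge(B+\sqrt{B\ell})/12,\qquad t_*\ge B/(256e),\qquad m\ge\ell/6.
\end{equation}

\emph{Step 1: the models.} Let $\mathcal Z$ be a large finite set of labels. Each label $z$ has hidden parameters $u_z\in[0,1]$ and $\sigma_z\in\{-1,0,1\}$. The states are $x_0$ at level $0$, the pairs $(z,i)$ at levels $1\le i\le j$, and absorbing states $+$, $-$ and $\dagger$.

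At level $i$, the right action $i\bmod2$ advances at rate one. From $x_0$ it leads to $(z,1)$ with $z$ uniform. From $(z,i)$ with $i<j$ it leads to $(z,i+1)$. From $(z,j)$ it \emph{finishes} in state $\pm$ with probability $(1\pm\sigma_z)/2$. The wrong action causes no jump at $x_0$, and leads from $(z,i)$ to $\dagger$ at rate $u_z$.

Put $h(\pm)=\pm1$ and $h=0$ elsewhere, and let $\pi$ always play the right action. Then
\[
V(\pi)=\frac{p_{j+1}}{|\mathcal Z|}\sum_z\sigma_z,\qquad p_{j+1}\ge\frac12.
\]

\emph{Step 2: staleness is unavoidable.} Let $U$ be the total time spent under the wrong action at levels $1,\dots,j$. We claim that, for all hidden parameters and every $K$-epoch policy,
\begin{equation}\label{eq:stale}
\Prob(\text{finish},\ U\le t_*)\le e^{-j/2}.
\end{equation}
A cell contains at most one advance. Let $I_k$ indicate an advance to one of the levels $1,\dots,j$ in cell $k$. Let $O_k$ be the time from that advance to the end of the cell, with $O_k=0$ if $I_k=0$. Given the history at the start of the cell, its end is fixed, and the time of the advance has density at most one. So for every $\alpha>0$, the conditional mean of $e^{I_k-\alpha O_k}$ is at most $1+e/\alpha\le e^{e/\alpha}$.

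On finishing, $\sum_kI_k=j$ and $\sum_kO_k\le U$. Markov's inequality bounds the left side of \eqref{eq:stale} by $\exp\{-j+\alpha t_*+eK/\alpha\}$. The choice $\alpha=\sqrt{eK/t_*}$ proves the claim.

\emph{Step 3: a signal that staleness erases.} Put $\xi(t)=e^{(t_*-t)/(2m)}$ and
\[
\psi(t)=4\eps\,e^{-t/2}\,\frac{\Cheb_m(\xi(t))}{\Cheb_m(\xi(0))}=\sum_{k=0}^m\gamma_ke^{-u_kt},\qquad u_k=\frac12+\frac k{2m}\le1.
\]
The absolute values of the coefficients of $\Cheb_m$ sum to at most $3^m$, and $\Cheb_m(x)\ge x^m$ for $x\ge1$. Hence $\sum_k|\gamma_k|\le4\eps3^m\le1/4$.

The polynomial $\Cheb_m$ is bounded by one in absolute value on $[0,1]$, and it increases on $[1,\infty)$. Also $\xi(0)\ge\cosh\sqrt{t_*/m}$, so $\Cheb_m(\xi(0))\ge\frac12e^{\sqrt{mt_*}}$. It follows that
\begin{equation}\label{eq:psi}
|\psi(t)|\le\psi(0)=4\eps\quad(t\ge0),\qquad|\psi(t)|\le8\eps\,e^{-t_*/2-\sqrt{mt_*}}\quad(t\ge t_*).
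\end{equation}
Let $\mu_\pm$ be the law of $(u,\sigma)$ that gives mass $|\gamma_k|$ to $(u_k,\pm\operatorname{sign}\gamma_k)$ for each $k$. It gives the remaining mass, at least $3/4$, to $(0,0)$. The two laws have the same $u$-marginal, and
\[
\int\sigma e^{-ut}\,\dd\mu_\pm=\pm\psi(t),\qquad\int e^{-ut}\,\dd\mu_\pm\ge\frac34.
\]

\emph{Step 4: testing.} Draw the hidden parameters independently from $\mu_+$ for all labels, or independently from $\mu_-$ for all labels. As $|\mathcal Z|\to\infty$, the value $V(\pi)$ converges in probability to $\pm4\eps p_{j+1}$, which has absolute value at least $2\eps$. So the sign of the learner's estimate identifies the hypothesis with probability at least $2/3-o(1)$.

Consider instead the experiment in which $(u,\sigma)$ is drawn afresh in each episode. It can be coupled with the original one unless a label repeats, which has probability at most $N^2/|\mathcal Z|$. The KL divergence between the two fresh experiments is therefore at least $2/9-o(1)$.

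In a fresh episode, given the past, everything except the finishing destination has the same law under both hypotheses. Given the path up to the finishing jump, the law of $(u,\sigma)$ is proportional to $e^{-uU}\mu_\pm$. The destination thus has mean $\pm y$, where $|y|\le\frac43|\psi(U)|\le\frac12$. By \eqref{eq:stale} and \eqref{eq:psi}, each episode contributes a KL divergence of at most
\[
6\,\E[\psi(U)^2;\text{finish}]\le384\,\eps^2e^{-t_*-2\sqrt{mt_*}}+96\,\eps^2e^{-j/2}.
\]
This bound does not depend on $\mathcal Z$ or on the learner. By \eqref{eq:sizes}, it is at most $C\eps^2e^{-c(B+\sqrt{B\ell})}$. Summing over the $N$ episodes and letting $|\mathcal Z|\to\infty$ proves (ii). \qed

\begin{remark}\label{rem:disc}
The same construction bounds the loss from discretizing first. Let $H\ge5$, and take a single label with $u=\sigma=1$. The value of a $K$-epoch policy equals $\E_0[e^{-U};\text{finish}]$, where $\E_0$ refers to the model with $u=0$. The probability of finishing is at most $p_{j+1}$, and the proof of \eqref{eq:stale} holds for every $K$. So this value is at most $e^{-t_*}p_{j+1}+(1-e^{-t_*})e^{-j/2}$. Its loss relative to $\pi$ is at least $(1-e^{-t_*})/4\ge c(1\wedge H^2/K)$.
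\end{remark}

\end{document}
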